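# The central path of a semidefinite program can turn $2^{\Theta(n^2)}$ times

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear program with $n$ nonnegative variables, $2^{O(n)}$ straight steps near the central path reach an optimal solution, whatever the data. We show that semidefinite programming has no such bound, even when the steps may be curved. We construct strictly feasible problems with $n\times n$ matrices, and data of exponential bit length, whose central path counts in binary with $\Omega(n^2)$ bits. On these problems, any method that follows polynomial arcs lying entirely in the wide neighbourhood needs arcs of total degree $2^{\Omega(n^2)}$. The order of the exponent is sharp. For every primal–dual strictly feasible problem there exist polynomial arcs of total degree $2^{O(n^2)}$ that lead, within the neighbourhood, from any central point to an exact optimal solution. The worst-case total curvature of the central path is also $2^{\Theta(n^2)}$.

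**Keywords:** semidefinite programming; interior-point methods; wide neighbourhood; higher-order methods; total curvature; lower bounds

*AMS Subject Classification:* 90C22; 90C51; 90C60

## 1. Introduction

Much of the theory of interior-point methods (IPMs) for semidefinite programming (SDP) rests on an analogy: a matrix variable of order $n$ behaves like $n$ scalar variables in linear programming (LP) [1,19]. Mehrotra's predictor–corrector method [16] is a good example. Salahi *et al.* [21] proved polynomial bounds for safeguarded variants in LP, and Koulaei and Terlaky [13] carried these variants over to SDP. Liu, Liu and Yang [15] found a gap in the latter analysis. With a shorter predictor step, they recovered the LP bound $O(n\log(\mathrm{Tr}(X^0S^0)/\varepsilon))$ in the wide neighbourhood. We ask whether the analogy extends to the geometry of this neighbourhood, which limits every method working in it.

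For LP, the worst case in terms of $n$ alone is known. Allamigeon, Benchimol, Gaubert and Joswig [3] constructed problems on which every polygonal trajectory in the wide neighbourhood needs $2^{\Omega(n)}$ segments, and whose central path has exponential total curvature. Their lower bound was extended to all self-concordant barriers in [5]. Conversely, Allamigeon, Dadush, Loho, Natura and Végh [4] gave an IPM that always terminates within $2^n\mathrm{poly}(n)$ straight steps.

For SDP, straight steps admit no bound in terms of $n$ alone, because the central path may involve fractional powers of its parameter. Reparametrization removes this obstacle near the optimum [7], and Mohammad-Nezhad, Sampourmahani and Terlaky [17] recently used it to build higher-order predictors that converge superlinearly under a regularity condition. The natural question is therefore how much is needed when steps may be curved. The central path has algebraic degree $2^{O(n^2)}$ [6], and the algebraic degree of SDP can be $2^{\Omega(n^2)}$ [10,20]. However, degrees count complex solutions, which need not obstruct a trajectory in a wide neighbourhood. To our knowledge, no lower bound beyond $2^{\Omega(n)}$ was known for curved steps or for the total curvature.

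We prove that the answer is $2^{\Theta(n^2)}$ in both cases. For $n=47s+6$ and $N=s^2$, we construct a problem with the following property. As the duality gap decreases, a fixed projective image of any trajectory in the wide neighbourhood passes close to all $2^N$ vertices of the $N$-dimensional cube, in lexicographic order. A trajectory made of polynomial arcs must then have total degree at least $2^N-1$. A method that moves freely in the span of $r$ directions at each iteration needs at least $2^{N-r}$ iterations.

It does not matter how the directions are computed. As in [3], we require the whole step to lie in the neighbourhood, and the data have exponential bit length, so there is no conflict with the polynomial bounds. The matching upper bound proves that a trajectory exists; it does not give an algorithm for finding it.

The strategy of confining a whole wide neighbourhood by widely separated scales comes from [3]. Our construction is different and uses moment matrices, as in [14]. It places $s^2$ products in one matrix product of order $O(s)$ and suppresses the unwanted terms by scaling, an idea that goes back to Strassen's degenerations of matrix multiplication [23]. The new step is an estimate that bounds the combined error of all these products by half of itself plus a harmless term.

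Section 2 fixes the setting. Section 3 gives the construction, the technical lemmas and the two bounds. Section 4 concludes, and three classical facts are collected in the appendix.

We write $\mathcal S^n$ for the real symmetric matrices of order $n$, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $X\succeq0$ ($X\succ0$) for positive semidefiniteness (definiteness). The Euclidean and spectral norms are denoted by $\|\cdot\|$ and the Frobenius norm by $\|\cdot\|_{\rm F}$. All constants in $O$, $\Omega$ and $\Theta$ are absolute.

## 2. SDP problem and path-following trajectories

Let $C,A_1,\dots,A_m\in\mathcal S^n$, with the $A_i$ linearly independent, and let $b\in\mathbb R^m$. The primal and dual problems of order $n$ are

$$\text{(P)}\quad \min\ \langle C,X\rangle\quad\text{s.t. } \langle A_i,X\rangle=b_i,\ i=1,\dots,m,\quad X\succeq0,$$

$$\text{(D)}\quad \max\ b^\top y\quad\text{s.t. } \sum_i y_iA_i+S=C,\quad S\succeq0 .$$

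Let $\mathcal F^0$ be the set of feasible triples $(X,y,S)$ with $X,S\succ0$. We call the problem *strictly feasible* if $\mathcal F^0\ne\emptyset$. In that case, for each $\mu>0$, exactly one point of $\mathcal F^0$ satisfies $XS=\mu I$. These points form an analytic curve, the central path [12]. The *gap* of a feasible triple is $\langle X,S\rangle=\langle C,X\rangle-b^\top y$. For $\gamma\in(0,1]$, the wide neighbourhood is

$$\mathcal N_\infty^-(\gamma)=\{(X,y,S)\in\mathcal F^0:\ \lambda_{\min}(XS)\ge\gamma\langle X,S\rangle/n\}.$$

**Definition 2.1** A *trajectory* in $\mathcal N_\infty^-(\gamma)$ is a continuous curve on a compact interval that lies in this set, except that its last point may be an optimal solution. An *arc of order $r$* is a curve

$$\alpha\mapsto z_0+\sum_{i=1}^r f_i(\alpha)z_i,$$

where the $f_i$ are continuous and every nontrivial linear combination of $1,f_1,\dots,f_r$ has at most $r$ zeros on the parameter interval.

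Thus the order counts search directions. The steps of [13,15,21] are arcs of order one, and elliptical steps, as in [24], have order two. Polynomial arcs of degree $r$ have order $r$, including polynomials in a fractional power of $\mu$ as in [17]. By Descartes' rule of signs, we may also take $f_i(\alpha)=\alpha^{\theta_i}$, $\alpha\ge0$, with any distinct positive real exponents.

The lower bound uses only the following property of the neighbourhood. Its LP version is standard [3,4].

**LEMMA 2.2** *Suppose that $C\succeq0$ and $(X,y,S)\in\mathcal N_\infty^-(\gamma)$ has gap $G$. If $X'$ is feasible for* (P) *and $\langle C,X'\rangle=G$, then*

$$\langle C,X\rangle\le 2G\qquad\text{and}\qquad X'\preceq(2n/\gamma)X .$$

*Proof* Weak duality gives $b^\top y\le G$, and hence the first inequality. Moreover, $b^\top y=\langle C,X\rangle-G\ge-G$, so $\langle X',S\rangle=G-b^\top y\le2G$. Therefore

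$$S^{1/2}X'S^{1/2}\preceq2GI\preceq(2n/\gamma)S^{1/2}XS^{1/2}.\qquad\blacksquare$$

*Remark 1* Consider minimizing $v$ subject to $\left(\begin{smallmatrix}1&u\\u&v\end{smallmatrix}\right)\oplus(u)\succeq0$. By Lemma 2.2, $u$ is within a constant factor of $\sqrt G$ throughout $\mathcal N_\infty^-(\gamma)$, for fixed $\gamma$. Both $u$ and $G$ are affine along a segment, so a segment can reduce the gap only by a bounded factor. Yet the entire central path is one quadratic arc in $\sqrt\mu$. A meaningful comparison with LP must therefore allow curved steps.

## 3. Complexity analysis

We first construct the instance and analyse its feasible matrices. We then derive the lower bound and prove that its exponent has the right order.

### 3.1 Construction of the instance

Fix an integer $s\ge2$, put $N=s^2$, and fix an integer $T\ge100N$. Define the scales

$$t_g=T^{\,40^{N+1-g}},\qquad g=1,\dots,N+1,$$

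so that $t_g=t_{g+1}^{40}$ and $t_{N+1}=T$. The quantities below are functions of a bit string $a\in\{0,1\}^N$. Let

$$w_g=\prod_{i<g}t_i^{a_i}\quad(g=1,\dots,N+1),\qquad x=w_{N+1}.$$

Then $w_1=1$ and

$$1\le x/w_g\le t_g^2,\qquad g=1,\dots,N+1.\tag{1}$$

If $a'$ comes after $a$ in lexicographic order and they first differ in position $g$, then

$$x(a')/x(a)\ge t_g/t_{g+1}^2\ge T^{38}.\tag{2}$$

For $g=1,\dots,N$, $\eta\in\{0,1\}$ and $k\in\{-1,0,1,2\}$, set

$$\phi_g=t_g^{14}w_g,\qquad \psi_g^{\eta k}=t_g^{-3}\,\mathbf 1[a_g=\eta]\,w_g^k .$$

By (1),

$$0\le\phi_g\le t_g^{14}x,\qquad 0\le\psi_g^{\eta k}\le t_g^{-1}x^k.\tag{3}$$

We arrange the indices in a square by writing $[j,l]=sj+l+1$ for $0\le j,l<s$. With $e_0,\dots,e_{2s-2}$ the standard basis of $\mathbb R^{2s-1}$, define

$$U_j=\sum_{l=0}^{s-1}\phi_{[j,l]}\,e_{j+l},\qquad V_l^{\eta k}=\sum_{j=0}^{s-1}\psi_{[j,l]}^{\eta k}\,e_{j+l}.$$

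For $g=[j,l]$, let $\mathcal I_g$ be the set of integers $d\neq0$ with $0\le j+d<s$ and $0\le l+d<s$. Then $|\mathcal I_g|<s$ and

$$U_j^\top V_l^{\eta k}=\phi_g\psi_g^{\eta k}+J_g^{\eta k},\qquad J_g^{\eta k}:=\sum_{d\in\mathcal I_g}\phi_{g+d}\,\psi_{g+sd}^{\eta k}.\tag{4}$$

The unwanted terms $J_g^{\eta k}$ are controlled by

$$t_{g+d}^{14}\,t_{g+sd}^{-1}\le t_g,\qquad d\in\mathcal I_g.\tag{5}$$

Indeed, if $d>0$, then $t_{g+d}^{14}\le t_g$. If $d<0$, then $g+sd<g+d$, and so $t_{g+d}^{14}\le t_{g+sd}$. From (3) and (5) we obtain $0\le J_g^{\eta k}\le st_gx^{k+1}$.

Let $M(a)$ be the block diagonal matrix with the following blocks.

**(B1)** The matrix $\mathrm{diag}(1-a_N,\,a_N)$.

**(B2)** The Hankel matrix $(x^{i+j})_{i,j=-2}^{2}$.

**(B3)** The Gram matrix of the $11s-1$ vectors $e_i$, $U_j$, $V_l^{\eta k}$, with two changes on the diagonal. The entry $\|U_j\|^2$ is replaced by $\|U_j\|^2+x^2$, and the entry $\|V_l^{\eta k}\|^2$ is replaced by $x^{2k}$.

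**(B4)** Eighteen blocks of the form

$$\begin{pmatrix}2sx^pI&F\\F^\top&2sx^pI\end{pmatrix},\qquad F=(F_{[j,l]})_{j,l=0}^{s-1},$$

with the following choices.

| Entries $F_g$ | Exponent $p$ | Number of blocks |
|---|---|---|
| $t_g\psi_g^{\eta k}$ | $k$ | 8, one for each $(\eta,k)$ |
| $J_g^{\eta k}/(st_g)$ | $k+1$ | 8, one for each $(\eta,k)$ |
| $t_g^3a_gw_g^3$ | $3$ | 1 |
| $t_{g+1}^{-2}(1-a_g)w_g^{-1}$ | $-1$ | 1 |

The order of $M(a)$ is $n=2+5+(11s-1)+36s=47s+6$.

In each row of the table, $0\le F_g\le x^p$. For the last two rows this follows from (1) at index $g+1$, because $w_{g+1}=t_g^{a_g}w_g$. Hence $\|F\|\le sx^p$, and the blocks (B4) are positive definite.

By (3), $\|V_l^{\eta k}\|^2\le sT^{-2}x^{2k}<x^{2k}$, so both changes in (B3) are strict increases. Since the $e_i$ are independent, (B3) is positive definite too. The blocks (B1) and (B2) are positive semidefinite. Their sums over $a$ are positive definite, since $a_N$ takes both values and $x$ takes at least five. Thus

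$$M(a)\succeq0,\qquad \sum_aM(a)\succ0.\tag{6}$$

Let $\mathcal W\subset\mathcal S^n$ be the linear span of the matrices $M(a)$. Given $X\in\mathcal W$, choose real numbers $c_a$ with $X=\sum_ac_aM(a)$. For any function $f$ on $\{0,1\}^N$, put

$$\mathrm E[f]=\sum_ac_af(a).$$

The $c_a$ may be negative. We use only the linearity of $\mathrm E$ and the identity $X=\mathrm E[M]$. In particular, $\mathrm E[x^p]$ for integers $|p|\le4$, and $\mathrm E[a_g]=t_g^3\,\mathrm E[\psi_g^{1,0}]$, are fixed multiples of entries of $X$.

Our instance is

$$(\mathrm P_{s,T})\qquad\min\ \mathrm E[x^{-4}]\quad\text{s.t. } X\in\mathcal W,\quad \mathrm E[x^4]=1,\quad X\succeq0 .$$

It has the form (P) with rational data. The objective is a diagonal entry of $X$, so $C\succeq0$. When $\mathrm E[1]>0$, define the projective image

$$\hat a(X)=\big(\mathrm E[a_1],\dots,\mathrm E[a_N]\big)\big/\,\mathrm E[1]\in\mathbb R^N .$$

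### 3.2 Technical results

Throughout this subsection we fix $X\in\mathcal W$ with $X\succeq0$, and a string $\bar a\in\{0,1\}^N$. A bar over a function denotes its value at $\bar a$, which is a constant. Put

$$\xi=x(\bar a),\qquad \kappa=\max\{\xi^{-4}\mathrm E[x^4],\ \xi^4\,\mathrm E[x^{-4}]\}.$$

Our aim is to show that $\mathrm E[a_g]-\bar a_g\mathrm E[1]$ is much smaller than $\kappa$ for every $g$.

**LEMMA 3.1** *For integers $|p|\le4$ we have $|\mathrm E[x^p]|\le\xi^p\kappa$. Each entry of a block* (B4) *with exponent $p$ satisfies $|\mathrm E[F_g]|\le2s\xi^p\kappa$.*

*Proof* By (B2), the matrix $(\mathrm E[(x/\xi)^{i+j}])_{i,j=-2}^2$ is positive semidefinite. Let $h_i$ denote its diagonal entries. For $|i|\le1$, the number $h_i$ is also the entry in position $(i-1,i+1)$, so $h_i\le(h_{i-1}+h_{i+1})/2$. The sequence is therefore convex, and its maximum is $\max\{h_{-2},h_2\}=\kappa$.

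No entry of a positive semidefinite matrix exceeds its largest diagonal entry in absolute value. Applying this fact here, and then to (B4), proves both statements. ■

The quadratic form of the block (B3) of $X$, evaluated at the coefficients of the combination $U_j-\bar U_j$, equals $\mathrm E[\|U_j-\bar U_j\|^2+x^2]$. This number is therefore nonnegative. We measure all errors by the single quantity

$$R=\kappa+\xi^{-2}\sum_{j=0}^{s-1}\mathrm E\big[\|U_j-\bar U_j\|^2+x^2\big]\ \ge\ \kappa .\tag{7}$$

We also write

$$v_g=w_g/\bar w_g,\qquad \chi_g=\mathbf 1[a_g\ne\bar a_g],\qquad \rho_{g,k}=\mathrm E[\chi_gv_g^k].$$

The next lemma says that, in these moments, $v_g$ behaves like the constant one.

**LEMMA 3.2** *For $g=1,\dots,N$ and $k\in\{-1,0,1,2\}$,*

$$|\rho_{g,k+1}-\rho_{g,k}|\le t_g^{-3}R .$$

*Proof* Let $g=[j,l]$ and $\eta=1-\bar a_g$, and omit the superscripts $\eta k$. The Cauchy–Schwarz inequality in the block (B3) of $X$, together with (7) and Lemma 3.1, gives

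$$\big|\mathrm E[(U_j-\bar U_j)^\top V_l]\big|\le(\xi^2R)^{1/2}\,\mathrm E[x^{2k}]^{1/2}\le\xi^{k+1}R .$$

Expanding as in (4),

$$\mathrm E[(U_j-\bar U_j)^\top V_l]=\mathrm E[(\phi_g-\bar\phi_g)\psi_g]+\mathrm E[J_g]-\sum_{d\in\mathcal I_g}\bar\phi_{g+d}\,\mathrm E[\psi_{g+sd}].$$

By Lemma 3.1, $|\mathrm E[J_g]|\le2Nt_g\xi^{k+1}\kappa$. By (3), Lemma 3.1 and (5), each term of the last sum has absolute value at most

$$t_{g+d}^{14}\,\xi\cdot2s\,t_{g+sd}^{-1}\xi^k\kappa\le2st_g\xi^{k+1}\kappa .$$

Consequently,

$$\big|\mathrm E[(\phi_g-\bar\phi_g)\psi_g]\big|\le(1+4Nt_g)\xi^{k+1}R\le t_g^2\xi^{k+1}R .$$

The left-hand side equals $t_g^{11}\bar w_g^{\,k+1}|\rho_{g,k+1}-\rho_{g,k}|$. Since $(\xi/\bar w_g)^{k+1}\le t_g^6$ by (1), the result follows. ■

Let $\tau_g=t_g$ if $\bar a_g=0$, and $\tau_g=t_g^{-1}$ if $\bar a_g=1$. Then $v_{g+1}=v_g$ where $\chi_g=0$, and $v_{g+1}=\tau_gv_g$ where $\chi_g=1$.

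**LEMMA 3.3** *For $g=1,\dots,N$ and $k\in\{0,1,2\}$,*

$$\max\{1,\tau_g^2\}\,|\rho_{g,k}|\le t_{g+1}^{-33}R .$$

*Proof* Suppose first that $\bar a_g=0$. Then $\chi_g=a_g$ and $\xi/\bar w_g=\xi/\bar w_{g+1}\le t_{g+1}^2$. Lemma 3.1, applied to the third row of the table, gives

$$|\rho_{g,3}|\le2s\,t_g^{-3}(\xi/\bar w_g)^3\kappa\le2s\,t_{g+1}^6t_g^{-3}R .$$

Using Lemma 3.2 at most three times, we get

$$t_g^2|\rho_{g,k}|\le(2st_{g+1}^6+3)\,t_g^{-1}R .$$

Suppose now that $\bar a_g=1$. Then $\chi_g=1-a_g$ and $\bar w_g/\xi\le t_g^{-1}$. The fourth row of the table gives

$$|\rho_{g,-1}|\le2s\,t_{g+1}^2(\bar w_g/\xi)\kappa\le2s\,t_{g+1}^2t_g^{-1}R,$$

and Lemma 3.2 yields

$$|\rho_{g,k}|\le(2st_{g+1}^2+3)\,t_g^{-1}R .$$

In both cases the last bound is at most $t_{g+1}^7t_g^{-1}R=t_{g+1}^{-33}R$. ■

It remains to bound $R$. The estimates just proved are strong enough to be fed back into its definition.

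**LEMMA 3.4** *We have $R\le2(s+1)\kappa$ and*

$$\big|\mathrm E[a_g]-\bar a_g\mathrm E[1]\big|\le T^{-32}\kappa,\qquad g=1,\dots,N.\tag{8}$$

*Proof* Put $\delta_g=\mathrm E[(v_g-1)^2]$, so that $\delta_1=0$. On $\{0,1\}^N$ we have the identity

$$(v_{g+1}-1)^2=(v_g-1)^2+(\tau_g^2-1)\chi_gv_g^2-2(\tau_g-1)\chi_gv_g .$$

Lemma 3.3 therefore gives $|\delta_{g+1}-\delta_g|\le3t_{g+1}^{-33}R$. Summing, we obtain $|\delta_g|\le3Nt_g^{-33}R$.

Each $\phi_g$ occurs as exactly one coordinate of one vector $U_j$. Hence (7) becomes

$$R=\kappa+s\xi^{-2}\mathrm E[x^2]+\sum_{g=1}^Nt_g^{28}(\bar w_g/\xi)^2\delta_g .$$

By Lemma 3.1 and $\bar w_g\le\xi$,

$$R\le(s+1)\kappa+3N^2T^{-5}R\le(s+1)\kappa+\tfrac12R .$$

Thus $R\le2(s+1)\kappa\le T\kappa$. The left-hand side of (8) equals $|\rho_{g,0}|$, which is at most $T^{-33}R$ by Lemma 3.3. ■

### 3.3 Lower bound

**THEOREM 3.5** *Let $s\ge2$, $N=s^2$ and $\gamma\in(0,1]$, and let $T\ge\max\{100N,1/\gamma\}$ be an integer. Then $(\mathrm P_{s,T})$ is a strictly feasible problem of order $n=47s+6$. For every $\bar a\in\{0,1\}^N$, every $(X,y,S)\in\mathcal N_\infty^-(\gamma)$ with gap $x(\bar a)^{-8}$ satisfies*

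$$\|\hat a(X)-\bar a\|_\infty\le T^{-30}.$$

*Proof* By (6), a multiple of $\sum_aM(a)$ is a positive definite primal feasible point. Suppose that the dual had no positive definite slack. Separation would then give a nonzero $X\succeq0$ with $\langle A_i,X\rangle=0$ for all $i$ and $\langle C,X\rangle\le0$. This means that $X\in\mathcal W$ and $\kappa=0$.

By Lemmas 3.1 and 3.4, all the moments $\mathrm E[x^p]$, $|p|\le4$, vanish, and so does $R$. The blocks (B1), (B2) and (B4) of $X$ then have zero trace. The quadratic form of its block (B3) vanishes on the basis corresponding to $e_i$, $U_j-\bar U_j$, $V_l^{\eta k}$. Hence $X=0$, a contradiction.

Now let $(X,y,S)$ be as in the statement, and let $\xi=x(\bar a)$. The matrix $X'=\xi^{-4}M(\bar a)$ is feasible and has objective value $\xi^{-8}$. Since $\mathrm E[1]$ is a diagonal entry, Lemma 2.2 shows that $X$ satisfies $\mathrm E[x^{-4}]\le2\xi^{-8}$ and $\mathrm E[1]\ge\gamma\xi^{-4}/(2n)$. With Lemma 3.1, this gives

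$$\frac{\gamma}{2n}\,\xi^{-4}\le\mathrm E[1]\le\kappa\le2\xi^{-4}.\tag{9}$$

Dividing (8) by $\mathrm E[1]$ yields $\|\hat a(X)-\bar a\|_\infty\le(4n/\gamma)T^{-32}$. Finally, $4n\le100N\le T$ and $1/\gamma\le T$. ■

We can now state the main complexity result.

**THEOREM 3.6** *Under the assumptions of Theorem* 3.5, *put $\varepsilon=t_1^{-16}$. Consider a trajectory in $\mathcal N_\infty^-(\gamma)$ for $(\mathrm P_{s,T})$ that starts with gap at least $1$ and ends with gap at most $\varepsilon$.*

(i) *If it consists of arcs of orders $r_1,\dots,r_k$, then $r_1+\dots+r_k\ge2^N-1$.*

(ii) *If it consists of $k$ pieces, on each of which $X$ stays in an affine subspace of dimension at most $r$, then $k\ge2^{N-r}$.*

*Proof* By (1) and (2), the levels $x(\bar a)^{-8}$ lie in $[\varepsilon,1]$ and decrease in lexicographic order. Mark the first point of the trajectory at each level. By continuity, these $2^N$ points exist and occur in lexicographic order.

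(i) The function $h(X)=\mathrm E[1]-2\mathrm E[a_N]$ is linear. By Theorem 3.5, its sign at the point marked $\bar a$ is $(-1)^{\bar a_N}$, so the signs alternate. After each marked point except the last, take the first zero of $h$, and assign it to the arc on which it is approached. These $2^N-1$ zeros are distinct. An arc that receives a zero is one on which $h$ does not vanish identically, so the $i$th arc receives at most $r_i$ of them.

(ii) We may assume that $r<N$. Since $\hat a$ is projective, it maps the marked points of one piece into an affine subspace of dimension $r'\le r$. Choose a basis matrix of its direction space, and $r'$ rows whose minor has maximal absolute value. By Cramer's rule, every coordinate on the direction space is a combination of the chosen coordinates with coefficients in $[-1,1]$.

Suppose that two strings marked on this piece agree in the chosen coordinates. By Theorem 3.5, they differ by at most $2(r+1)T^{-30}<1$ in every coordinate, and so they are equal. Each piece therefore contains at most $2^r$ marked points. ■

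For instance, take $r=\lfloor N/2\rfloor=\Theta(n^2)$. Even with this many directions per iteration, and the best possible search along them within the neighbourhood, $2^{\Omega(n^2)}$ iterations are needed. For fixed $\gamma$ and the least admissible $T$, we have $\log\log(1/\varepsilon)=O(n^2)$. Hence no such method has a data-independent bound of the form $2^{o(n^2)}(\log\log(1/\varepsilon))^{O(1)}$.

*Remark 2* The phenomenon is not caused by degeneracy. Strict feasibility persists under small changes of $(A_i,b,C)$, and the feasible triples with a given gap remain uniformly bounded. By compactness, the estimate of Theorem 3.5 holds with $2T^{-30}$ in place of $T^{-30}$ for all sufficiently close data, where $\hat a$ is read from the same entries. Theorem 3.6 thus holds on an open set of instances. Almost all of them are nondegenerate and strictly complementary [2].

*Remark 3* The counter also survives a change of barrier, for example to one with a smaller parameter [22]. Take any $\nu$-self-concordant barrier for the feasible set of $(\mathrm P_{s,T})$, with $1\le\nu\le T$. Let $X$ be one of its central points, with objective value $\xi^{-8}$, where $\xi=x(\bar a)$.

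By [18, Theorem 4.2.5], the point $X'=\xi^{-4}M(\bar a)$ is within local distance $\nu+2\sqrt\nu\le3\nu$ of $X$. Hence $X-(X'-X)/(3\nu)$ is feasible, and $X'\preceq4\nu X$. It follows that $\kappa=\xi^{-4}\le4\nu\,\mathrm E[1]$, and (8) again gives $\|\hat a(X)-\bar a\|_\infty\le T^{-30}$.

### 3.4 Matching upper bound

Let (P) now be any strictly feasible problem of order $n$, and put $D=9^{n(n+1)}$. We apply the reparametrization idea of [7,17] not only near $\mu=0$, but on every annulus of the complex $\mu$-plane that is free of singularities.

Parametrize the central path by $\zeta=\log\mu$. Let $X=LL^\top$ be the Cholesky factorization, and put $B=L^{-1}\dot L$, where the dot denotes $d/d\zeta$. The lower triangular matrices $L,B$ and the vectors $y,\dot y$ satisfy

$$\begin{aligned}\langle A_i,LL^\top\rangle&=b_i,& L^\top\Big(C-\sum_iy_iA_i\Big)L&=\mu I,\\ \langle L^\top A_iL,\,B+B^\top\rangle&=0,&\qquad \mu(B+B^\top)-\sum_i\dot y_iL^\top A_iL&=\mu I.\end{aligned}\tag{10}$$

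The second line says that $B+B^\top$ is the orthogonal projection of $I$ onto the orthogonal complement of the matrices $L^\top A_iL$. It therefore determines $(B,\dot y)$ uniquely, and

$$\|B\|_{\rm F}\le\|B+B^\top\|_{\rm F}\le\sqrt n.\tag{11}$$

The Jacobian of (10) with respect to $(L,y,B,\dot y)$ is block triangular. Each diagonal block is, up to an invertible substitution, the linear map of the second line. Hence the Jacobian is nonsingular along the path, and the path lies on a single irreducible component $\Gamma$ of the complex solution set in the variables $(\mu,L,y,B,\dot y)$. This component is a curve. The system has at most $2n(n+1)$ equations of degree at most three, so $\deg\Gamma\le D$ by Lemma A.1.

Since $y$ is an affine function of $S$, we identify triples with pairs $Z=(X,S)$ and write $Z(\zeta)$ for the central path. For real $\zeta$ and any pair of complex symmetric matrices, define

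$$\|(X,S)\|_\zeta=\max\big\{\|L^{-1}XL^{-\top}\|,\ e^{-\zeta}\|L^\top SL\|\big\},\qquad L=L(\zeta).$$

Let $\mathcal B_\zeta$ be the convex set of real pairs that satisfy the linear equations of (P) and (D), together with $\|Z-Z(\zeta)\|_\zeta\le1/7$. For such a pair, the eigenvalues of $XS$ lie between $(6/7)^2e^\zeta$ and $(8/7)^2e^\zeta$. Therefore

$$\mathcal B_\zeta\subset\mathcal N_\infty^-(1/2).\tag{12}$$

Let $(X,S)$ and $(X',S')$ be central, with parameters $\mu'\le\mu$. Orthogonality of $X-X'$ and $S-S'$ gives $\langle X',S\rangle+\langle X,S'\rangle=n(\mu+\mu')\le2n\mu$. Hence $X'\preceq2nX$ and $X\preceq2n(\mu/\mu')X'$, and likewise for $S$. It follows that

$$\|Z\|_\zeta\le2n\|Z\|_{\zeta'},\qquad\|Z\|_{\zeta'}\le2ne^{\zeta-\zeta'}\|Z\|_\zeta\qquad(\zeta'\le\zeta).\tag{13}$$

**LEMMA 3.7** *There are a set $\Sigma\subset\mathbb R$ of $O(n^2D^2)$ points and a number $W=O(n^{3/2}D^2)$ with the following property. Let $(\alpha,\beta)$ be an interval disjoint from $\Sigma$, where $\beta$ is finite and $\alpha=-\infty$ is allowed. Then there are an integer $1\le q\le D$ and a polynomial map $Q$ of degree at most $q$ such that*

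$$Q(e^{\zeta/q})\in\mathcal B_\zeta\qquad\text{for all real }\zeta\in[\alpha+W,\beta-W].$$

*Proof* Each of the $O(n^2)$ coordinates $z$ of $(L,y,B,\dot y)$ satisfies on $\Gamma$ an irreducible equation $P_z(\mu,z)=0$ of degree at most $D$. Call $\mu\neq0$ exceptional if it is a zero of the leading coefficient or of the discriminant of some $P_z$, or a zero of $P_z(\mu,\pm2\sqrt n)$ for an entry $z$ of $B$. The last polynomials are nonzero, by irreducibility and (11). Let $\Sigma$ consist of the numbers $\log|\mu|$ with $\mu$ exceptional. Then $|\Sigma|=O(n^2D^2)$.

All coordinates continue holomorphically to the strip $\alpha<\operatorname{Re}\zeta<\beta$. The continuation stays on $\Gamma$ and satisfies $\dot L=LB$. At most $D$ points of $\Gamma$ lie over a given $\mu$, so the values at two of the arguments $\zeta+2\pi\mathrm ik$, $0\le k\le D$, coincide. One pair of integers $k$ works for uncountably many $\zeta$, and hence for all $\zeta$. The continuation thus has period $2\pi\mathrm iq$ for some $1\le q\le D$, and it has a Laurent expansion

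$$Z(\zeta)=\sum_{j\in\mathbb Z}Z_je^{j\zeta/q}.$$

The coefficients are real. The pair $Z_0$ satisfies the linear equations of (P) and (D), and the other $Z_j$ satisfy their homogeneous versions.

Put $\alpha'=\alpha+7D$ and $\beta'=\beta-7D$, and let $\zeta\in[\alpha',\beta']$ be real. On the disc of radius $2\pi D$ about $\zeta$, the entries of $B$ omit the values $\pm2\sqrt n$. By (11) and Lemma A.2,

$$\|B(\zeta+\mathrm i\theta)\|\le c_0n^{3/2},\qquad|\theta|\le\pi D.$$

Integrating $\dot L=LB$, we see that $L(\zeta)^{-1}L(\zeta+\mathrm i\theta)$ and its inverse have norm at most $\sqrt K$, where $K=\exp(2\pi c_0n^{3/2}D)$. Since $X=LL^\top$ and $S=\mu L^{-\top}L^{-1}$, we get $\|Z(\zeta+\mathrm i\theta)\|_\zeta\le K$ over a full period. Cauchy's estimate gives

$$e^{j\zeta/q}\|Z_j\|_\zeta\le K,\qquad \zeta\in[\alpha',\beta'].$$

We apply this at $\beta'$ and at $\alpha'$, and transfer the bounds to $\zeta$ by (13):

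$$e^{j\zeta/q}\|Z_j\|_\zeta\le\begin{cases}2nK\,e^{-(j-q)(\beta'-\zeta)/q},&j>q,\\[2pt]2nK\,e^{-|j|(\zeta-\alpha')/q},&j<0.\end{cases}$$

If $\alpha=-\infty$, the second bound holds with $\alpha'$ arbitrarily negative, so $Z_j=0$ for $j<0$.

Take $W=7D+D\log(60nK)$. For $\zeta\in[\alpha+W,\beta-W]$, both tails are bounded by geometric series with ratio at most $1/(60nK)$. Together they contribute at most $4/59<1/7$. Hence $Q(\sigma)=\sum_{j=0}^qZ_j\sigma^j$ has the required property. ■

**THEOREM 3.8** *For every strictly feasible problem of order $n$ and every central point, there is a trajectory in $\mathcal N_\infty^-(1/2)$ from that point to an optimal solution that consists of polynomial arcs of total degree $O(n^4D^4)=2^{O(n^2)}$.*

*Proof* Let $\zeta_0$ be the parameter of the given point, and cut $(-\infty,\zeta_0]$ at the points of $\Sigma$. For each resulting interval $(\alpha,\beta)$, follow the arc of Lemma 3.7 on $[\alpha+W,\beta-W]$, if this range is nonempty. Join its finite ends to the central path by segments inside the corresponding sets $\mathcal B_\zeta$. This uses total degree at most $(|\Sigma|+1)(D+2)$. On the unbounded interval, the arc extends to $\sigma=0$, where it is feasible with gap zero.

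The remaining parameters form at most $|\Sigma|+1$ intervals, of total length at most $2W(|\Sigma|+1)$. If $|\zeta'-\zeta|\le1/(30\sqrt n)$, then integrating (11) gives

$$\|Z(\zeta')-Z(\zeta)\|_\zeta\le e^{1/10}-1<1/7.$$

The chord between these two central points therefore lies in $\mathcal B_\zeta$. So $O(\sqrt n\,W(|\Sigma|+1))=O(n^4D^4)$ chords cover the remaining parameters. The whole curve is a trajectory in $\mathcal N_\infty^-(1/2)$ by (12). ■

The *total curvature* of a curve is the supremum, over inscribed polygons, of the sum of the angles between successive edges. For LP, its worst-case value on the central path is $2^{\Theta(n)}$ [3,9].

**COROLLARY 3.9** *Fix $\gamma\in(0,1/2]$. As $n\to\infty$, the supremum of each of the following quantities, over all strictly feasible problems of order at most $n$, is $2^{\Theta(n^2)}$:*

(i) *the least total order of arcs that form a trajectory in $\mathcal N_\infty^-(\gamma)$ from the central point with gap $1$ to an optimal solution;*

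(ii) *the total curvature of the primal central path in $\mathcal S^n$.*

*Proof* Take $s=\lfloor(n-6)/47\rfloor$. Part (i) follows from Theorems 3.6 and 3.8.

For the upper bound in (ii), we argue as in [9]. For $H\in\mathcal S^n$, the function $\langle H,\dot X\rangle=\langle H,L(B+B^\top)L^\top\rangle$ is a cubic polynomial on $\Gamma$. It vanishes identically or has at most $3D$ zeros. By Lemma A.3, the total curvature is at most $3\pi D$.

For the lower bound, take the central points of $(\mathrm P_{s,T})$ with gaps $x(\bar a)^{-8}$, in lexicographic order. Let $p_1,\dots,p_{2^N}\in\mathbb R^2$ be the diagonals of their blocks (B1). By Theorem 3.5, $p_i$ divided by the corresponding value of $\mathrm E[1]$ is, in each coordinate, within $T^{-30}$ of $(1,0)$ or $(0,1)$, alternately. By (2) and (9), $\mathrm E[1]$ falls by a factor of at least $T^{30}$ from each point to the next. Hence successive edges $p_{i+1}-p_i$ make angles larger than $3/2$.

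Now multiply the block (B1) by a constant $\Lambda>0$. This is a congruence, so it maps the problem to a strictly feasible problem of the same order, and central points to central points. As $\Lambda\to\infty$, the angles of the inscribed polygon of matrices converge to those of the planar polygon. For large $\Lambda$, the total curvature therefore exceeds $2^N-2$. ■

## 4. Conclusions

We have determined, up to a constant factor in the exponent, the worst-case total order of the arcs needed to follow the wide neighbourhood of a strictly feasible SDP to optimality. It is $2^{\Theta(n^2)}$, whereas $2^{O(n)}$ straight segments suffice for LP. The worst-case total curvature of the central path shows the same separation. Thus the analogy with LP, which holds for bounds proportional to $\log(1/\varepsilon)$ such as that of [15], fails for bounds that depend on $n$ alone.

The constants in the two exponents are far apart, and we have not tried to optimize them. The lower bound also leaves open what can be achieved by steps that pass outside the neighbourhood and then return to it.

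## Appendix 1

The following classical results are used only in Section 3.4. The first is Bézout's inequality, together with two standard properties of the degree (see [11]).

**LEMMA A.1** *The degrees of the irreducible components of the common zero set of nonconstant complex polynomials sum to at most the product of the degrees of the polynomials. The closure of a linear image of an irreducible variety has degree at most that of the variety. A polynomial of degree $d$ either vanishes identically on an irreducible curve of degree $D$, or has at most $dD$ zeros on it.*

The second is Schottky's theorem (see [8, Chapter XII]), after an affine change of the omitted values.

**LEMMA A.2** *There is an absolute constant $c_0$ with the following property. If $f$ is holomorphic on a disc, omits the values $\pm2$, and satisfies $|f|\le1$ at the centre, then $|f|\le c_0$ on the concentric closed disc of half the radius.*

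The third is a form of Crofton's formula.

**LEMMA A.3** *Let $z(\zeta)$ be a continuously differentiable curve in a Euclidean space. Suppose that, for every vector $H$, the function $\langle H,\dot z\rangle$ vanishes identically or has at most $k$ zeros. Then the total curvature of the curve is at most $\pi k$.*

*Proof* Fix an inscribed polygon, and choose $H$ uniformly on the unit sphere. Two successive edges at angle $\theta$ have inner products of opposite signs with $H$ with probability $\theta/\pi$. By the mean value theorem and continuity, each such sign change yields a separate zero of $\langle H,\dot z\rangle$. There are thus at most $k$ sign changes, and taking expectations proves the claim. ■
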